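# Compatible Combinations of Reinforcement Learning and Linear Function Approximation without a Universal Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoknecht and Merke showed that the synchronous residual gradient algorithm with grid-based linear interpolation converges on any $m$ transitions for all learning rates below $c/m$, where $c$ does not depend on the data. We ask whether such a constant exists for every compatible combination. Here compatibility means that for each weighting of a finite pool of transitions some learning rate gives convergence for all rewards and initial values. For algorithms that add up single-transition updates the answer is yes with at most three features. With four or more it is no, even for TD(0) with linear interpolation. For $F$ features with rational data of polynomial magnitude, the smallest positive value of the best constant is $2^{-2^{\Theta(F)}}$. We also show that for $F\ge3$ compatibility is decided by subpools of $2F-3$ transitions and the constant by subpools of $2F-1$, and that TD(0) with interpolation on a simplex needs both numbers in full.

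## 1 Introduction

With linear function approximation TD(0) converges under steady-state sampling [15], but it may diverge on data from other sources [1]. Schoknecht and Merke [13] studied repeated synchronous updates on a fixed set of transitions and asked when a reinforcement learning (RL) algorithm and a function approximator are compatible. Their theorem gives a limit learning rate in terms of eigenvalues that depend on the data. For the residual gradient algorithm with grid-based linear interpolation they removed this dependence: on $m$ transitions every $\alpha<2/(m(1+\gamma^2))$ works.

Necessary and sufficient conditions for a single data set are now known [12, 16]. Problem-independent learning rates for TD(0) have been obtained under stationarity assumptions in [9], see also [8]. It is also observed in [9] that no rate serves all bounded stable matrices. That obstruction is the presence of unstable matrices arbitrarily close to stable ones. It says nothing about a source of transitions on which *every* sampling distribution is stable.

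For linearly independent feature vectors this last property is a form of $D$-stability [7], whose robustness is studied in [6, 14]. An eigenvalue $\lambda$ with $\mathrm{Re}\,\lambda=o(|\lambda|)$ signals a lack of robustness. To force the learning rate to zero one needs the stronger relation $\mathrm{Re}\,\lambda=o(|\lambda|^2)$.

In this paper we determine how far the universal learning rate of [13] extends to compatible combinations on finite pools of transitions. Our main theorem shows that it always exists for up to three features and can fail for four. When it exists it can be doubly exponentially small in the number of features, and this order is exact for rational data of polynomial magnitude. We know of no earlier result of either kind.

We also settle how many transitions must be examined together. Single transitions were treated in [11], and [12] showed that they do not suffice. For general polytopes of $F\times F$ matrices, Cobb and DeMarco [4] and Cobb [3] proved that one must check faces of dimension $2F-4$ or $2F-2$, depending on the stability region. Our upper bounds adapt their dimension count to singular matrices. The new point is that the rank-one structure of TD(0) permits no saving, even with linear interpolation.

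## 2 A Framework for Pools of Transitions

Fix a discount factor $\gamma\in(0,1)$ and features $\varphi(x)\in\mathbb R^F$. A *pool* $P$ is a finite set of transitions $x_j\to z_j$, $j=1,\dots,\ell$, that a data source can deliver. Put $\theta_j=\varphi(x_j)-\gamma\varphi(z_j)$. An *additive* algorithm assigns a direction $\psi_j\in\mathbb R^F$ to each transition. For nonzero weights $\mu\in\mathbb R^\ell_{\ge0}$ it iterates

$$w^{n+1}=w^n+\alpha\sum_j\mu_j\psi_j\,(r_j-\theta_j^Tw^n).\tag{1}$$

TD(0) has $\psi_j=\varphi(x_j)$, and the residual gradient algorithm on deterministic transitions has $\psi_j=\theta_j$. Transitions with $\psi_j=0$ have no effect and are discarded. A set of $m$ transitions corresponds to integer weights with $|\mu|:=\sum_j\mu_j=m$, and a sampling distribution to $|\mu|=1$.

For *interpolation on a simplex* with $F$ vertices, $\varphi(x)$ is the vector of barycentric coordinates of $x$. This is grid-based linear interpolation within one cell of dimension $F-1$.

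Define

$$M(\mu)=\sum_j\mu_j\psi_j\theta_j^T,\qquad U(\mu)=\mathrm{span}\{\psi_j:\mu_j>0\},\qquad K_{jl}=\theta_j^T\psi_l .$$

The matrix $M$ maps into $U$. Hence $M$, its restriction $M|_U$ and $\mathrm{diag}(\mu)K$ have the same nonzero eigenvalues. If the $\psi_j$ with $\mu_j>0$ are independent, the corresponding principal submatrix of $\mathrm{diag}(\mu)K$ represents $M|_U$.

Each increment in (1) is $I-\alpha M$ times the previous one, and the first ranges over $U$ as the rewards vary. So (1) converges for all rewards and initial values exactly when $|1-\alpha\lambda|<1$ for every eigenvalue $\lambda$ of $M|_U$. We call $\mu$ *stable* if all these eigenvalues have positive real part. The admissible rates are then $0<\alpha<\alpha_L(\mu)$, where

$$\alpha_L(\mu)=\min_\lambda 2\,\mathrm{Re}(1/\lambda)$$

is the limit learning rate of [13]. For unstable $\mu$ no rate is admissible.

We call the pool *compatible* with the algorithm if every $\mu$ is stable. Its *universal constant* is then

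$$c(P)=\inf_{|\mu|=1}\alpha_L(\mu).$$

Every $\alpha<c(P)/m$ works for all sets of $m$ transitions from $P$. No larger constant has this property, because $\alpha_L$ is continuous on weights with a fixed support and rational weights are dense among them.

## 3 Results on Universal Learning Rates

**Theorem 1** *Let $\gamma\in(0,1)$.*

*(a) For $F\le3$, every pool that is compatible with an additive algorithm has $c(P)>0$.*

*(b) For every $F\ge4$, TD(0) with interpolation on a simplex has a compatible pool of four transitions with $c(P)=0$. It yields sets of $m$ transitions with $\alpha_L=\Theta(m^{-2})$.*

*(c) There is an absolute constant $C$ with the following property. Let $P$ be compatible with an additive algorithm, and let all entries of the $\psi_j$ and $\theta_j$ be fractions whose numerators and denominators have modulus at most $q$, where $q\ge2$. Then $c(P)=0$ or $c(P)\ge q^{-2^{CF}}$.*

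*(d) For fixed rational $\gamma$ and all large $F$, TD(0) with interpolation on a simplex has a compatible pool with $q$ polynomial in $F$ and $0<c(P)\le2^{-2^{F/5}}$.*

Part (b) is worked out in Section 4, and the remaining proofs are in the appendix. On the pools in (b) and (d) the residual gradient algorithm has a constant of at least $2/(1+\gamma^2)$ by [13]. Two algorithms can thus be compatible with the same approximator and the same data source while tolerating entirely different learning rates.

One might expect $c(P)>0$ by compactness, since every point of the simplex of distributions is stable. This argument fails because $U(\mu)$ shrinks at the boundary of the simplex, where eigenvalues can approach zero tangentially to the imaginary axis.

Part (d) has a different cause. Its bad distribution is nearly uniform, with all probabilities within a factor of four of each other. These probabilities have large denominators, so the statement concerns the best constant valid for all $m$, and not small transition sets.

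The bound in (c) does not depend on the size of the pool. It rests on the following result.

**Proposition 1** *Consider an additive algorithm with $F$ features.*

*(a) For $F\ge3$, a pool is compatible if all its subpools of at most $2F-3$ transitions are.*

*(b) For a compatible pool, $c(P)$ is the minimum of $c(P')$ over the subpools $P'$ of at most $2F-1$ transitions.*

*(c) For every $F\ge3$ and $\gamma\in(0,1)$, both numbers are optimal for TD(0) with interpolation on a simplex. There is a pool of $2F-3$ transitions whose proper subpools are all compatible, although equal weights are unstable. There is also a compatible pool $P$ of $2F-1$ transitions with $c(P)<c(P')$ for every proper subpool $P'$.*

## 4 A Counterexample in a Tetrahedron

Let $\mathbf 1$ denote the all-ones vector and put $\delta=\gamma/8$. Consider four transitions whose start and successor states have as barycentric coordinates the rows of

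$$\Phi^x=\tfrac14\mathbf 1\mathbf 1^T+\delta\begin{pmatrix}1&0&0&-1\\0&1&0&-1\\0&0&1&-1\\0&0&0&0\end{pmatrix},\qquad \Phi^z=\frac18\begin{pmatrix}3&1&2&2\\3&3&0&2\\1&3&1&3\\2&2&2&2\end{pmatrix}.$$

For TD(0) we get $K=\delta^2K_0$, where $\kappa=(1-\gamma)/(4\delta^2)$ and

$$K_0=\kappa\mathbf 1\mathbf 1^T+\begin{pmatrix}1&2&1&0\\0&1&3&0\\3&1&4&0\\0&0&0&0\end{pmatrix}.\tag{2}$$

The following analysis holds for every $\kappa>0$.

We first check compatibility. The symmetric part of $K_0$ is $\kappa\mathbf 1\mathbf 1^T+aa^T$ with $a=(1,1,2,0)^T$. Its kernel is given by $y_3=y_4=-(y_1+y_2)/2$, and on this kernel

$$K_0y=(y_2-y_3,\;y_3-y_1,\;y_1-y_2,\;0)^T .$$

By Lemma 3 in the appendix, incompatibility would give a nonzero complex $y$ in the kernel with $(K_0y)_j=\mathrm i d_jy_j$ wherever $y_j\neq0$. The $d_j$ are real and either all zero or all nonzero. If $y_3=0$, then $y_1\ne0$ and $(K_0y)_1=-y_1$, which is impossible. If $y_3\ne0$, the fourth coordinate shows that all $d_j$ vanish. The third then gives $y_1=y_2=-y_3$, and $(K_0y)_1=2y_1\neq0$ is again impossible.

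Now repeat the transitions $2,2,1$ and $N$ times, and put $s=\kappa N$. Summing principal minors gives the elementary symmetric functions of the eigenvalues of $\mathrm{diag}(2,2,1,N)K_0$:

$$\sigma_1=s+8+5\kappa,\quad \sigma_2=8s+8+4\kappa,\quad \sigma_3=8s+64+36\kappa,\quad \sigma_4=64s .$$

As $s\to\infty$, one eigenvalue is asymptotic to $s$ and the others tend to the roots of $(\lambda-8)(\lambda^2+8)$. In Orlando's identity the terms in $s^3$ and $s^2$ cancel:

$$\prod_{j<l}(\lambda_j+\lambda_l)=\sigma_1\sigma_2\sigma_3-\sigma_3^2-\sigma_1^2\sigma_4=144\kappa(\kappa+2)s+16\kappa(16+9\kappa)(9+5\kappa).$$

If $\lambda$ is the eigenvalue near $\mathrm i\sqrt8$, the left side is $72s^3\cdot2\,\mathrm{Re}\,\lambda\cdot(1+o(1))$. With $m=N+5$ we obtain

$$\alpha_L\sim\frac{\kappa+2}{4\kappa\delta^2}\cdot\frac1{m^2}.$$

For $\gamma=1/2$ this is $68/m^2$, whereas the residual gradient algorithm converges for all $\alpha<1.6/m$.

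With general features the same effect occurs when the pool contains every transition of a Markov chain. Take eight states with $x_j\to z_j\to z_j$. We specify eight features through the Gram matrix $\Gamma$ of the feature vectors. Let $\Lambda=\mathrm{diag}(1,2,3,4)$. As its entries are distinct, there is a symmetric $\Gamma_{xx}$ with any prescribed constant diagonal $L$ for which $(I+\Lambda)(\Gamma_{xx}-K)$ is symmetric. Put $\Gamma_{zx}=(\Gamma_{xx}-K)/\gamma$ and $\Gamma_{zz}=(I+\Lambda)\Gamma_{zx}/\gamma$. Then

$$\Gamma=L\begin{pmatrix}I&I/\gamma\\ I/\gamma&(I+\Lambda)/\gamma^2\end{pmatrix}+O(1)$$

is positive definite for large $L$. Rescaling the weights of the four loops does not affect compatibility, and it turns the matrix of the new pool into

$$\begin{pmatrix}K&\Gamma_{zx}^T-\gamma\Gamma_{zz}\\ \Lambda\Gamma_{zx}&\Lambda\Gamma_{zz}\end{pmatrix}.$$

Its symmetric part is block diagonal, and the lower block is positive definite for large $L$. So Lemma 3 leads to the same vectors $y$ that we have just excluded. The chain is therefore compatible with TD(0), and its first four transitions force $c(P)=0$.

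## 5 Conclusions

For additive algorithms on finite pools, compatibility guarantees a learning rate of the form $c/m$ exactly when there are at most three features. Even when such a rate exists, its constant can be doubly exponentially small. The guarantee of [13] for the residual gradient algorithm therefore cannot be derived from compatibility and interpolation alone. Our counterexample fits into one cell of a three-dimensional grid. The examples in Theorem 1(d) and Proposition 1(c) use a cell whose dimension grows with $F$, and we leave the corresponding questions for grids of fixed dimension open.

## Appendix

**Lemma 1** *Suppose all subpools of at most $F$ transitions are compatible. Then the principal minor $\det K_S$ is positive if the $\psi_j$, $j\in S$, are independent, and zero otherwise. For every $\mu$, all real eigenvalues of $M|_U$ are positive.*

**Proof:** For independent $\psi_j$ the matrix $K_S$ represents $M|_U$ for unit weights on $S$. These weights are stable, so $\det K_S>0$. For dependent $\psi_j$ the columns of $K_S$ are dependent. Hence

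$$\det(I+tM|_U)=\sum_St^{|S|}\det K_S\prod_{j\in S}\mu_j\tag{3}$$

has degree $\dim U$ and positive coefficients. $\square$

**Lemma 2** *Let $f_j',g_j'\in\mathbb R^{F-1}$ have $1$-norm at most $R$. Put $\delta=\gamma/(3FR)$, $\kappa=(1-\gamma)/(F\delta^2)$, $f_j=(\sqrt\kappa,f_j')$ and $g_j=(\sqrt\kappa,g_j')$. Then TD(0) with interpolation on a simplex has a pool such that, for a fixed invertible $T$,*

$$\psi_j=Tf_j,\qquad M(\mu)=\delta^2\,T\Big(\sum_j\mu_jf_jg_j^T\Big)T^{-1}.$$

**Proof:** Let $p=\mathbf 1/F$, $O_1f'=(f',-\mathbf 1^Tf')$ and $O_2g'=(g',0)-(\mathbf 1^Tg')p$. Both images are orthogonal to $p$, and $(O_2g')^TO_1f'=g'^Tf'$. By the choice of $\delta$,

$$\varphi(x_j)=p+\delta O_1f_j',\qquad \varphi(z_j)=p+\tfrac\delta\gamma(O_1f_j'-O_2g_j')$$

are probability vectors. They give $\theta_j=(1-\gamma)p+\delta O_2g_j'$. The map $T(t,f')=tp/\sqrt\kappa+\delta O_1f'$ is invertible and satisfies $Tf_j=\varphi(x_j)$ and $T^T\theta_j=\delta^2g_j$. $\square$

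We may thus work with the *model pool* $\psi_j=f_j$, $\theta_j=g_j$. Passing to the simplex preserves stability and multiplies all limit learning rates by $\delta^{-2}$. The next lemma is the usual energy argument for dissipative systems, cf. [10].

**Lemma 3** *Let the $\psi_j$ be independent and $K+K^T$ positive semidefinite. If the pool is not compatible, there is a nonzero complex $y\in\ker(K+K^T)$ with $(Ky)_j=\mathrm i d_jy_j$ wherever $y_j\ne0$. The $d_j$ are real and either all zero or all nonzero.*

**Proof:** An unstable $\mu$ gives $\lambda$ with $\mathrm{Re}\,\lambda\le0$ and $y\ne0$, supported in the support of $\mu$, with $(Ky)_j=\lambda y_j/\mu_j$ there. Then $0\le\mathrm{Re}\,y^*Ky=\mathrm{Re}\,\lambda\sum|y_j|^2/\mu_j$. So $\mathrm{Re}\,\lambda=0$ and $y\in\ker(K+K^T)$. $\square$

**Proof of Theorem 1:** (a) Suppose $\mathrm{Re}(1/\lambda)\to0$ for nonzero eigenvalues along a sequence of distributions. As $\lambda$ is bounded, $\mathrm{Re}\,\lambda=o(|\lambda|)$, so $\lambda$ is eventually not real. A nonzero limit point of $\lambda$ would be an imaginary eigenvalue for a limit distribution, contrary to compatibility. Hence $\lambda\to0$.

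Let $\sigma_k$ be the coefficient of $t^k$ in (3). Since $\sigma_1\ge\min_jK_{jj}>0$, we must have $F=3$, and the third eigenvalue $\nu$ stays bounded away from zero. Therefore

$$\sigma_2=2\nu\,\mathrm{Re}\,\lambda+|\lambda|^2=o(|\lambda|),\qquad \sigma_1\sigma_3\ge\nu^2|\lambda|^2.\tag{4}$$

Let $\tilde\sigma_k$ be the corresponding coefficients for the positive semidefinite matrix $\sum\mu_j\psi_j\psi_j^T$. Its eigenvalues are nonnegative, so $\tilde\sigma_2^2\ge\tilde\sigma_1\tilde\sigma_3$. By Lemma 1, $\sigma_k$ and $\tilde\sigma_k$ are polynomials in $\mu$ with the same monomials and positive coefficients. They thus agree up to constant factors. So $\sigma_2^2/(\sigma_1\sigma_3)$ is bounded away from zero, contradicting (4).

(b) Section 4 treats $F=4$. For larger $F$, apply Lemma 2 with $f_1',f_2',f_3'$ the first three unit vectors and $f_4'=0$. Take as $g_j'$ the rows of the integer matrix in (2), padded with zeros. The model pool has independent $\psi_j$ and matrix $K_0$, so the same analysis applies.

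(c) We use Proposition 1(b), whose proof does not depend on this theorem, to assume $\ell\le2F-1$. Then $c(P)$ is the infimum of the set of $t\in\mathbb R$ satisfying

$$\exists\,\mu\ge0,\ v\in\mathbb C^F,\ \zeta\in\mathbb C:\quad|\mu|=1,\quad v^*v=1,\quad\zeta M(\mu)v=v,\quad t=2\,\mathrm{Re}\,\zeta .$$

This formula has at most $4F+1$ quantified real variables and degree three. After clearing denominators its coefficients have $O(F^2\log q)$ bits.

We apply quantifier elimination [2, Theorem 14.16]. An existential formula with one free variable, $k$ quantified variables, degree $d\ge2$ and $\tau$-bit integer coefficients is equivalent to a quantifier-free formula whose integer coefficients have $\tau d^{O(k)}$ bits. Being a boundary point of the set, $c(P)$ is a root of a nonzero integer polynomial with coefficients of modulus at most $Q=q^{2^{O(F)}}$. A nonzero root of such a polynomial has modulus at least $1/(1+Q)$.

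(d) We encode Heron's iteration by right angles in the plane. Geometric encodings of doubly exponentially small numbers are familiar from [5].

Let $k=\lfloor(F-3)/4\rfloor\ge2$ and $\ell=4k+2$. For variables $e,h_1,\dots,h_k$ put $h_0=2h_k$ and form the following $2k+1$ pairs $(u,v)$:

$$\begin{gathered}2(k-1)\,(e,\;h_k),\qquad -k\,(e+h_k,\;h_k-e),\qquad -2\,(e,\;h_j)\quad(1\le j<k),\\ (e+h_j,\;2h_{j+1}-h_j-e)\quad(0\le j<k).\end{gathered}\tag{5}$$

As the variables range over $\mathbb C$, these vectors form a subspace $W\subset\mathbb C^\ell$. The coordinates in (5) sum to zero, so $\mathbf 1^TW=0$. Each variable is one coordinate divided by $2(k-1)$ or $-2$. Substituting back shows that $W=\ker B$ for an integer $\ell\times\ell$ matrix $B$ with entries polynomial in $k$.

Let $J$ map each pair $(u,v)$ to $(v,-u)$. Apply Lemma 2 with $f_j'$ the unit vectors and $g_j'$ the rows of $J+B^TB$, padded with zeros, and with an integer $R$ polynomial in $F$. The model pool has

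$$K=J+B^TB+\kappa\mathbf 1\mathbf 1^T .$$

The numbers $q$, $\delta^{-1}$ and $\|K\|$ are polynomial in $F$. The matrix $K+K^T$ is positive semidefinite with kernel $W$, and $K=J$ on $W$.

We claim that

$$\mathrm{Re}\big(\bar y_j(Ky)_j\big)=0\ \text{ for all }j\quad\Longrightarrow\quad y=0.\tag{6}$$

Summing over $j$ gives $y\in W$. The hypothesis then says $\mathrm{Re}(\bar uv)=0$ for every pair. The first two pairs show that $e$ and $h_k$ are perpendicular and of equal length.

If $e=0$, then $h_k=0$. The last family gives $|h_j|^2=2\,\mathrm{Re}(\bar h_jh_{j+1})$, so all $h_j$ vanish by backward induction.

Otherwise scale to $e=1$, so that $h_k=\pm\mathrm i$. The third family gives $h_j=t_jh_k$ with real $t_j$, where $t_0=2$ and $t_k=1$. The last family gives

$$t_{j+1}=\tfrac12(t_j+1/t_j).\tag{7}$$

From $t_0=2$ this yields $(t_j-1)/(t_j+1)=3^{-2^j}$, so $t_k\neq1$. This contradiction proves (6).

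Lemma 3 and (6) show that the pool is compatible. If $c(P)$ were zero, there would be eigenvalues with $\mathrm{Re}\,\lambda=o(|\lambda|)$. For corresponding unit eigenvectors $y$ of $\mathrm{diag}(\mu)K$, each $\bar y_j(Ky)_j$ is a nonnegative multiple of $\lambda$ of modulus at most $\|K\|$. A limit point of these $y$ would violate (6). Hence $c(P)>0$.

For the upper bound, let $t_j$ be the sequence (7) with $t_0=2$. Let $y\in W$ be given by $e=1$, $h_k=\mathrm i$ and $h_j=\mathrm it_j$ for $j<k$. The pairs in (5) satisfy $v=\mathrm i du$ with $d=1,\ 1,\ t_j,\ 1/t_j$ respectively. The only exception is the very last pair, where $v$ is off by $2(t_k-1)\le6\cdot3^{-2^k}$.

Give the two coordinates of each pair the weights $1/d$ and $d$, all of which lie in $[\frac12,2]$. Then $\|y\|\ge1$ and

$$\|(\mathrm{diag}(\mu)K-\mathrm iI)y\|\le14\cdot3^{-2^k}.$$

The modulus of a determinant is the product of the singular values. So some eigenvalue $\lambda$ of $\mathrm{diag}(\mu)K$ satisfies

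$$|\lambda-\mathrm i|\le\rho:=(2\|K\|+1)\big(14\cdot3^{-2^k}\big)^{1/\ell}.$$

For large $F$ we have $\rho\le\frac12$, and therefore $2\,\mathrm{Re}(1/\lambda)\le4\rho$. Normalising the weights and passing to the simplex gives $c(P)\le8\ell\rho/\delta^2$. Since $2^k/\ell\ge2^{F/4-2}/F$, this is at most $2^{-2^{F/5}}$ for large $F$. $\square$

**Proof of Proposition 1:** We use two facts. A vertex of a polytope given by $\nu\ge0$ and $k$ linear equations has at most $k$ nonzero entries. Also, for stable $\nu$ the matrix $M(\nu)$ is invertible on $U(\nu)$, so it vanishes on every invariant subspace on which it is nilpotent.

(a) Suppose a distribution $\mu$ is unstable. By Lemma 1, $M(\mu)$ has a nonreal eigenvalue with real part at most zero. Let $E$ be an associated real invariant plane. The distributions $\nu$ with $M(\nu)E\subseteq E$ form a polytope given by $2(F-2)+1$ equations, so its vertices are stable.

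At each vertex $\mathrm{tr}\,M(\nu)|_E\ge0$, with equality only if $M(\nu)|_E$ is nilpotent and hence zero. Now $\mu$ is a convex combination of vertices and $\mathrm{tr}\,M(\mu)|_E\le0$. Thus $M(\mu)|_E=0$, a contradiction.

(b) Let $\mu$ be a distribution and $\alpha=\alpha_L(\mu)=2\,\mathrm{Re}(1/\lambda)$. It suffices to find a distribution $\nu$ with at most $2F-1$ nonzero entries and $\alpha_L(\nu)\le\alpha$.

Suppose $\lambda$ is real with eigenvector $v$. The distributions with $M(\nu)v\in\mathbb Rv$ are given by $F$ equations. The eigenvalue belonging to $v$ is linear in $\nu$, so it is at least $\lambda$ at some vertex.

Otherwise let $v_1,v_2$ span an associated real invariant plane $E$. The distributions with $M(\nu)v_1=M(\mu)v_1$ and $M(\nu)v_2\in E$ are given by $2F-1$ equations. On this polytope $\det(I-\alpha M(\nu)|_E)$ is affine, because its first column is fixed. It equals $|1-\alpha\lambda|^2=1$ at $\mu$, so it is at least one at some vertex $\nu$. Since $M(\nu)v_1\ne0$, the map $M(\nu)|_E$ is not nilpotent. It therefore has a nonzero eigenvalue $\lambda'$ with $|1-\alpha\lambda'|\ge1$, which means $\alpha_L(\nu)\le\alpha$.

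(c) Let $\ell\in\{2F-3,\,2F-1\}$ and $\beta_j=2\pi j/\ell$. Put $f_j=(a_j,\xi_j)$ with

$$a_j=\big(\sqrt\kappa,\ \cos2\beta_j,\ \dots,\ \cos2(F-3)\beta_j\big)\in\mathbb R^{F-2},\qquad\xi_j=(\cos\beta_j,\ \sin\beta_j).$$

As $\ell$ is odd, the $\xi_j$ are pairwise independent. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, $H=H_\eta=I_{F-2}\oplus(J+\eta I_2)$ and $g_j=H^{-T}f_j$. Since $\|H^{-1}\|\le1$, Lemma 2 applies with one $\kappa$ for all real $\eta$.

The model pool has $M=GH^{-1}$ with $G=\sum\mu_jf_jf_j^T$. Write an eigenvector of $M|_U$ as $Hy$ with a unit vector $y=(y_a,y_\xi)$. Then

$$Gy=\lambda Hy,\qquad\sum_j\mu_j|f_j^Ty|^2=\lambda\,y^*Hy,\qquad\mathrm{Re}\,y^*Hy=\|y_a\|^2+\eta\|y_\xi\|^2.\tag{8}$$

If $\lambda=0$, then $y\perp U$ and so $y^*Hy=0$.

Let $E_0=\{0\}\times\mathbb R^2$ and $\hat\mu(l)=\sum_j\mu_je^{\mathrm il\beta_j}$. We have $GE_0\subseteq E_0$ exactly when $\sum\mu_ja_j\xi_j^T=0$. Because $2\cos(2l\beta)e^{\mathrm i\beta}=e^{\mathrm i(2l+1)\beta}+e^{-\mathrm i(2l-1)\beta}$, this is equivalent to

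$$\hat\mu(\pm1)=\hat\mu(\pm3)=\dots=\hat\mu(\pm(2F-5))=0.\tag{9}$$

For $\ell=2F-3$ these are all nonzero residues modulo $\ell$, so (9) forces equal weights. For $\ell=2F-1$ only $\pm2$ are missing. A distribution satisfying (9) has $\det G|_{E_0}=(1-|\hat\mu(2)|^2)/4$. In both cases the uniform distribution has $G|_{E_0}=I/2$, and hence eigenvalues with

$$1/\lambda=2(\eta\pm\mathrm i).\tag{10}$$

Finally, a vector $y^0$ with $y^0_a=0$ satisfies $y^{0*}H_0y^0\ne0$ exactly when its real and imaginary parts span $E_0$.

*The first pool.* Take $\ell=2F-3$ and $\eta<0$. Equal weights are unstable by (10). Suppose that for a sequence $\eta\to0$ there are unstable weights with a fixed proper support $S$. Choose $\lambda$ with $\mathrm{Re}\,\lambda\le0$. By (8), $\mathrm{Re}\,y^*Hy\le0$. Along a subsequence, therefore, $y\to y^0$ with $y^0_a=0$. At most one index has $f_j^Ty^0=0$. Moreover $H_0y^0$ is not a multiple of any $f_j$, since $a_j\ne0$.

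If $\lambda=0$ infinitely often, then $f_j^Ty^0=0$ for all $j\in S$. Thus $S=\{j\}$, and $H_0y^0\in U$ is a multiple of $f_j$, which we have excluded.

Otherwise rescale the weights so that $|\lambda|=1$, and assume $\lambda\to\lambda^0$. If $y^{0*}H_0y^0=0$, then (8) gives $\mu_j\to0$ for all but at most one $j$. So $\lambda^0H_0y^0=\lim Gy$ is again a multiple of one $f_j$.

If $y^{0*}H_0y^0\ne0$, then all $f_j^Ty^0$ are nonzero, and the weights are bounded by (8). Their limit satisfies $Gy^0=\lambda^0H_0y^0\neq0$. It is thus nonzero and obeys (9), yet it vanishes outside $S$. This contradiction shows that all proper subpools are compatible when $|\eta|$ is small.

*The second pool.* Take $\ell=2F-1$ and $\eta>0$. By (8) the pool is compatible, and by (10) its constant is at most $4\eta$. Suppose that for a sequence $\eta\to0$ some proper subpool also has a constant of at most $4\eta$. Then there are distributions with a zero entry and eigenvalues with $2\,\mathrm{Re}(1/\lambda)\le(4+\eta)\eta$. By (8),

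$$2\big(\|y_a\|^2+\eta\|y_\xi\|^2\big)\le(4+\eta)\,\eta\;y^*Gy .$$

Here $\mu$, $y$ and $\lambda$ are bounded. In the limit along a subsequence we get $y^0_a=0$, $y^{0*}Gy^0\ge\frac12$ and $Gy^0=\lambda^0H_0y^0$. Hence $y^{0*}H_0y^0\ne0$, and (9) holds.

The number $\lambda^0=y^{0*}Gy^0/y^{0*}H_0y^0$ is purely imaginary and has modulus at least $\frac12$. It is an eigenvalue of the real $2\times2$ matrix $J^{-1}G|_{E_0}$, so $\det G|_{E_0}=|\lambda^0|^2\ge\frac14$. Thus $\hat\mu(2)=0$, and the limit distribution is uniform although it has a zero entry. This contradiction proves the claim for small $\eta$. $\square$
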